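# FOUR SLACK VARIABLES AND THE GENERALIZED MANGASARIAN-FROMOVITZ CONSTRAINT QUALIFICATION FOR BILEVEL PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We rewrite the constraints of the optimal value reformulation of a bilevel program as three explicit equations with four slack variables, which vanish on the feasible set. If the optimal value function is locally Lipschitz, the new system satisfies the Mangasarian-Fromovitz constraint qualification in the sense of Mordukhovich exactly when the lower level optimality gap satisfies a uniform descent condition. If the distance to the feasible set replaces the gap, the qualification holds whenever that set is closed. Among Lipschitz, directionally differentiable systems with vanishing slack variables, the numbers four and three are optimal in the worst case. Finally, we consider $C^2$ programs with inequality constraints, after almost every polynomial perturbation of a fixed degree. At local solutions with a regular and inf-compact lower level, the qualification for the system built from the gap is then equivalent to partial calmness, to the Karush-Kuhn-Tucker conditions, and to a boundary condition on a single normal cone.

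*Key words and phrases.* Bilevel programming, optimal value function, constraint qualification, partial calmness, Hopf map, genericity.

## 1. INTRODUCTION

We study the optimistic bilevel program
$$\min F(x,y)\ \text{ s.t. }\ x\in X,\ y\in\Psi(x),\tag{1.1}$$
where $x\in\mathbb R^n$, $y\in\mathbb R^m$, and $\Psi(x)$ consists of the minimizers of the *lower level* problem
$$\min_y f(x,y)\ \text{ s.t. }\ y\in K(x).\tag{1.2}$$
Here $X:=\{x\mid G(x)\le0\}$ and $K(x):=\{y\mid g(x,y)\le0\}$, and all functions are continuous. We write $z=(x,y)$ and
$$\varphi(x):=\inf_{y\in K(x)}f(x,y),\qquad \mathcal G(z):=f(x,y)-\varphi(x),\qquad \Omega:=\{z\mid x\in X,\ y\in K(x)\}.$$
The *optimal value reformulation* of (1.1) is
$$\min F(z)\ \text{ s.t. }\ z\in\Omega,\ \mathcal G(z)\le0,\tag{1.3}$$
and its feasible set is denoted by $C$.

Since $\mathcal G\ge0$ on $\Omega$, problem (1.3) is degenerate. Ye and Zhu [2] showed that it violates the Mangasarian-Fromovitz constraint qualification (MFCQ) in Clarke's sense, and they introduced *partial calmness* as a substitute. Dempe and Zemkoho [1] proved that the weaker version based on Mordukhovich's subdifferential, the MMFCQ, fails as well. Building on [3], they turned to conditions that involve only the boundary of a normal cone, and derived Karush-Kuhn-Tucker (KKT) conditions from them.

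Partial calmness has since been recognized as restrictive [4, 5]. Ke et al. [6], using the singularity theory behind [7], proved a generic partial calmness result for $n=1$, but for a larger program that also contains lower level stationarity. The MFCQ can be obtained by relaxing lower level optimality [8], which changes the feasible set. Complementarity systems written with the minimum function can be metrically regular [9], but they do not express global optimality in a nonconvex problem (1.2). For pessimistic programs, a reformulation that can satisfy the MFCQ was recently given in [10].

We ask whether the failure of the MMFCQ is caused by the set $C$ or by the way in which $C$ is written. More precisely, *can the MMFCQ be restored by additional variables that vanish at all feasible points, and how many are needed?* Such variables change neither the local nor the global solutions. To our knowledge, this question has not been considered. Our answer has three parts.

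1. Four slack variables and three equations suffice whenever $C$ is closed (Corollary 3.3). If $\varphi$ is locally Lipschitz and the equations are built from $\mathcal G$ itself, the MMFCQ is equivalent to a descent condition on $\mathcal G$ (Theorem 3.4).
2. For one convex lower level problem, every Lipschitz, directionally differentiable system of this kind needs four slack variables and three equations. For the same problem, no such Lipschitz system satisfies Clarke's MFCQ (Theorem 4.1).
3. For generic $C^2$ data, consider a local solution at which the lower level is regular and inf-compact. The MMFCQ for the equations built from $\mathcal G$ is then equivalent to partial calmness, to the KKT conditions of [1], and to $-\nabla_yf(\bar z)\notin\operatorname{bd}N_{K(\bar x)}(\bar y)$ (Theorem 5.1). This holds in all dimensions and without convexity.

Several ingredients are known. The descent condition is a standard criterion for error bounds [11, 12]; what is new is that it is the MMFCQ of an equivalent problem. The cone over the Hopf map is a classical open map with an isolated zero, and open maps in prescribed homotopy classes were studied by Walsh [13]. Our lower bound uses a theorem of Johnson et al. [14] on Lipschitz quotient maps. The perturbation argument follows the pattern of Spingarn and Rockafellar [15], and the multiplier condition in Theorem 5.1(f) is of the type introduced by Nürnberger [16].

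Section 2 collects the tools. Sections 3, 4 and 5 contain the three parts of the answer.

## 2. PRELIMINARIES

Norms are Euclidean, and $\mathbb S^{k-1}$ is the unit sphere of $\mathbb R^k$. We write $\partial$ and $N_A$ for the basic (limiting) subdifferential and normal cone [17], and $\partial^c$ for Clarke's generalized gradient or Jacobian [18].

Let $D:=\mathbb R^r_-\times\{0\}\subset\mathbb R^r\times\mathbb R^s$, and let $\Phi$ be Lipschitz around a solution $\bar z$ of the system $\Phi(z)\in D$. The *MMFCQ* at $\bar z$ is the implication
$$\big[\,0\in\partial\langle\zeta,\Phi\rangle(\bar z),\ \zeta\in N_D(\Phi(\bar z))\,\big]\Longrightarrow\zeta=0.$$
*Clarke's MFCQ* is the stronger condition with $\partial^c\Phi(\bar z)^\top\zeta$ in place of $\partial\langle\zeta,\Phi\rangle(\bar z)$. Each condition persists at nearby solutions. By Mordukhovich's criterion [17, Chapter 9], the MMFCQ is equivalent to *metric regularity*: there is $\mu>0$ with
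$$d\big(z,\Phi^{-1}(D+b)\big)\le\mu\,d(\Phi(z)-b,D)\quad\text{for all }(z,b)\text{ near }(\bar z,0).\tag{2.1}$$

The *slope* of a function $\vartheta$ relative to a closed set $A$ at $z\in A$ is
$$\operatorname{sl}_A\vartheta(z):=\limsup_{z'\to z,\ z'\in A\setminus\{z\}}\frac{\max\{\vartheta(z)-\vartheta(z'),0\}}{\|z-z'\|}.$$
It is zero at isolated points of $A$. We omit $A$ if it is the whole space. The following facts are standard [11].

**Lemma 2.1.** *Let $\vartheta$ be Lipschitz around $\bar z\in A$, and let $c>0$.*

(i) *If $\operatorname{sl}\vartheta\ge c$ near $\bar z$, then $0\notin\partial\vartheta(\bar z)$.*

(ii) *For $z\in A$ near $\bar z$ we have $d(0,\partial\vartheta(z)+N_A(z))\le\operatorname{sl}_A\vartheta(z)$. In particular, if $\operatorname{sl}_A\vartheta(z_k)\to0$ for some $z_k\to\bar z$ in $A$, then $0\in\partial\vartheta(\bar z)+N_A(\bar z)$.*

(iii) *Suppose that $\vartheta(\bar z)=0$ and that $\operatorname{sl}_A\vartheta\ge c$ at all points of $A$ near $\bar z$ where $\vartheta>0$. Then, for $z\in A$ near $\bar z$ and $0\le t\le\vartheta(z)$, there is $z'\in A$ with $\vartheta(z')\le t$ and $\|z'-z\|\le(\vartheta(z)-t)/c$.*

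*Proof.* The norm of a regular subgradient is at least the slope, which gives (i).

If $\varepsilon>\operatorname{sl}_A\vartheta(z)$, then $z$ minimizes $\vartheta+\varepsilon\|\cdot-z\|$ locally on $A$. The sum rule and a passage to the limit give (ii).

For (iii), take $c'\in(c/2,c)$ and minimize $\max\{\vartheta,t\}+c'\|\cdot-z\|$ over the intersection of $A$ with a fixed small closed ball around $\bar z$. A minimizer $z'$ satisfies $c'\|z'-z\|\le\vartheta(z)-t$, so it is interior to the ball when $z$ is near $\bar z$. If $\vartheta(z')>t$, then $\operatorname{sl}_A\vartheta(z')\le c'$, which is excluded. Now let $c'\uparrow c$. $\square$

For $C^1$ data, put $\mathcal L(x,y,\lambda):=f(x,y)+\lambda^\top g(x,y)$ and
$$\Lambda(x,y):=\{\lambda\ge0\mid\nabla_y\mathcal L(x,y,\lambda)=0,\ \lambda^\top g(x,y)=0\}.$$
In Section 5 we use the following regularity and inf-compactness assumption at a point $\bar x$ with $\Psi(\bar x)\ne\emptyset$.

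**(A)** The system $g(\bar x,\cdot)\le0$ satisfies the MFCQ at every $y\in\Psi(\bar x)$. Moreover, for some $\varepsilon>0$, the sets $\{y\in K(x)\mid f(x,y)\le\varphi(\bar x)+\varepsilon\}$ are uniformly bounded for $x$ near $\bar x$.

Under (A), the sets $\Psi(x)$ are nonempty and uniformly bounded near $\bar x$. Hence the following classical result applies; see [19] and [1, Theorem 3.4].

**Theorem 2.2.** *For $C^1$ data satisfying (A), $\varphi$ is Lipschitz around $\bar x$ and*
$$\partial\varphi(\bar x)\subset\{\nabla_x\mathcal L(\bar x,y,\lambda)\mid y\in\Psi(\bar x),\ \lambda\in\Lambda(\bar x,y)\}.$$

Finally, (1.3) is partially calm at a local solution $\bar z$ if and only if $\bar z$ minimizes $F+\alpha\mathcal G$ locally on $\Omega$ for some $\alpha>0$; see [2].

## 3. A REFORMULATION WITH FOUR SLACK VARIABLES

In this section $\Omega$ may be any closed set of the form $\{z\mid x\in X,\ y\in K(x)\}$, so equality constraints are allowed at both levels.

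For $\xi=(a,b)\in\mathbb C^2$, let
$$\eta(\xi):=\frac{(2a\bar b,\ |a|^2-|b|^2)}{\|\xi\|}\in\mathbb C\times\mathbb R=\mathbb R^3,\qquad\eta(0):=0.$$
This is the positively homogeneous extension of the Hopf map. It is Lipschitz and satisfies $\|\eta(\xi)\|=\|\xi\|$. For $t\ge0$ and $w\in\mathbb R^4$, define
$$P(t,w):=\eta\Big(w_1+iw_2,\ \sqrt{w_1^2+w_2^2}+|w_3|-|w_4|-t+iw_3\Big).\tag{3.1}$$
The map $P$ is Lipschitz, semialgebraic and positively homogeneous. It vanishes only at $(t,w)=(0,0)$.

A *residual* is a function $u:\mathbb R^{n+m}\to[0,\infty]$ with zero set $C$. Given a residual, we consider
$$\min_{z,w}F(z)\ \text{ s.t. }\ \Phi(z,w):=P(u(z),w)=0,\tag{3.2}$$
where points with $u(z)=\infty$ count as infeasible. The feasible set is $C\times\{0\}$. Thus (3.2) and (1.1) have the same local and global solutions.

The construction rests on the fact that $\eta$ stays open when a suitable convex cone is removed from its domain. Put
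$$\psi(a,b):=|a|+|\operatorname{Im}b|-\operatorname{Re}b,\qquad E:=\{\xi\in\mathbb C^2\mid\psi(\xi)\ge0\}.$$
The function $\psi$ is convex, positively homogeneous and $\sqrt3$-Lipschitz. If $\xi$ is the argument of $\eta$ in (3.1), then
$$\psi(\xi)=t+|w_4|.\tag{3.3}$$

**Lemma 3.1.** *For every $\xi\in E$ and $e\in\mathbb S^2$ there is $d\in\mathbb C^2$ with $\|d\|\le2$ such that, for small $\tau>0$,*
$$\xi+\tau d\in E\quad\text{and}\quad\eta(\xi+\tau d)=\eta(\xi)+\tau e+o(\tau).$$

*Proof.* Let $\xi=0$. The set $\eta^{-1}(e)$ is a circle invariant under multiplication by unit complex numbers. It therefore contains a point $d=(a,b)$ with $\operatorname{Re}b\le0$. This point lies in $E$ and has the required properties.

By homogeneity, it remains to treat $\|\xi\|=1$. The derivative $\nabla\eta(\xi)$ maps $\xi$ to $\eta(\xi)$ and $i\xi$ to $0$. It maps the complex line orthogonal to $\xi$ onto $\eta(\xi)^\perp$ and doubles lengths there. Hence there are $\alpha\in\mathbb R$ and $d_0$ in that line with
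$$\nabla\eta(\xi)(\alpha\xi+d_0)=e,\qquad\alpha^2+4\|d_0\|^2=1.$$
Write $\xi=(a,b)$, choose $\sigma\in\{-1,1\}$ with $\sigma\operatorname{Im}b\ge0$, and set
$$d:=\alpha\xi+d_0+\tfrac32\sigma i\xi.$$
Then $\nabla\eta(\xi)d=e$ and $\|d\|^2\le1+\frac94<4$. If $\psi(\xi)>0$, we are done.

If $\psi(\xi)=0$, then $(\operatorname{Re}b)^2\ge|a|^2+(\operatorname{Im}b)^2$ and $\operatorname{Re}b\ge0$, so $\operatorname{Re}b\ge1/\sqrt2$. Moreover, $\psi'(\xi;\sigma i\xi)=\operatorname{Re}b+|\operatorname{Im}b|$. The term $\alpha\xi$ contributes $\alpha\psi(\xi)=0$ to the directional derivative. Therefore
$$\psi'(\xi;d)\ge\frac3{2\sqrt2}-\frac{\sqrt3}2>0,$$
and $\xi+\tau d\in E$ for small $\tau>0$. $\square$

**Theorem 3.2.** *Let the residual $u$ be Lipschitz around $\bar z\in C$. Problem (3.2) satisfies the MMFCQ at $(\bar z,0)$ if and only if there is $c>0$ such that $\operatorname{sl}u(z)\ge c$ for all $z\notin C$ near $\bar z$.*

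*Proof.* Assume the slope bound, with $c\le1$. Fix $(z,w)$ near $(\bar z,0)$ and $e\in\mathbb S^2$. Let $\xi$ be the argument of $\eta$ in $P(u(z),w)$. By (3.3), $\xi\in E$. Take $d$ from Lemma 3.1 and put $\xi_\tau:=\xi+\tau d$. For small $\tau>0$,
$$\psi(\xi_\tau)\ge0,\qquad|\psi(\xi_\tau)-\psi(\xi)|\le4\tau.$$

We construct a point $(z',w')$ whose argument is $\xi_\tau$. The coordinates $w_1',w_2',w_3'$ are read off from $\xi_\tau$, and they move by at most $2\tau$ in total. By (3.3), it remains to arrange
$$u(z')+|w_4'|=\psi(\xi_\tau).$$
If $w_4\ne0$ or $\psi(\xi_\tau)\ge\psi(\xi)$, we keep $z$ and change $w_4$ by at most $4\tau$. Otherwise $w_4=0$ and $0\le\psi(\xi_\tau)<u(z)$. In this case we keep $w_4$. Lemma 2.1(iii) and the intermediate value theorem give $z'$ with $u(z')=\psi(\xi_\tau)$ and $\|z'-z\|\le4\tau/c$.

In both cases,
$$\|(z',w')-(z,w)\|\le6\tau/c,\qquad\Phi(z',w')=\Phi(z,w)+\tau e+o(\tau).$$
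Thus $\langle-e,\Phi\rangle$ has slope at least $c/6$ throughout a neighborhood of $(\bar z,0)$. Since $e$ was arbitrary, Lemma 2.1(i) gives the MMFCQ.

Conversely, assume the MMFCQ, and let $\mu$ be as in (2.1). The function $\|P(1,\cdot)\|$ is positive and coercive, so it attains a minimum $c_0>0$ at some $w^*$. By homogeneity,
$$\|\Phi(z,w)\|\ge c_0u(z),\quad\text{with equality for }w=u(z)w^*.$$
Let $z\notin C$ be near $\bar z$, and put $w:=u(z)w^*$. For small $\tau>0$, (2.1) gives $(z',w')$ with
$$\Phi(z',w')=(1-\tau)\Phi(z,w),\qquad\|z'-z\|\le\mu\tau c_0u(z).$$
Then $u(z')\le(1-\tau)u(z)$. Hence $\operatorname{sl}u(z)\ge1/(\mu c_0)$. $\square$

The distance to a closed set has slope one outside that set. This gives the first part of our answer.

**Corollary 3.3.** *If $C$ is nonempty and closed, then (3.2) with $u=d(\cdot,C)$ satisfies the MMFCQ at every feasible point. If the data are semialgebraic, then $\Phi$ is semialgebraic and Lipschitz, and hence directionally differentiable.*

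So the shape of $C$ is no obstacle to the MMFCQ. However, $d(\cdot,C)$ is rarely available. A residual expressed through the objects in (1.3) is
$$u_\kappa(z):=\max\{\mathcal G(z),0\}+\kappa\,d(z,\Omega),\qquad\kappa>0.\tag{3.4}$$
We say that the *descent condition* (DC) holds at $\bar z\in C$ if there is $c>0$ with
$$\operatorname{sl}_\Omega\mathcal G(z)\ge c\quad\text{for all }z\in\Omega\setminus C\text{ near }\bar z.$$

**Theorem 3.4.** *Let $\mathcal G$ be Lipschitz around $\bar z\in C$ with constant $L$, and let $\kappa>L$. Problem (3.2) with $u=u_\kappa$ satisfies the MMFCQ at $(\bar z,0)$ if and only if DC holds at $\bar z$.*

*Proof.* Let $z$ be near $\bar z$. If $z\notin\Omega$, moving towards a nearest point of $\Omega$ shows that $\operatorname{sl}u_\kappa(z)\ge\kappa-L$.

Let $z\in\Omega$. If $z'$ is close to $z$ and $z''$ is a point of $\Omega$ nearest to $z'$, then $u_\kappa(z'')\le u_\kappa(z')$ and $\|z''-z\|\le2\|z'-z\|$. Since $u_\kappa=\mathcal G$ on $\Omega$, it follows that
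$$\operatorname{sl}_\Omega\mathcal G(z)\le\operatorname{sl}u_\kappa(z)\le2\operatorname{sl}_\Omega\mathcal G(z).$$
Now apply Theorem 3.2. $\square$

Next we compare DC with two conditions from [1]. The *WMFCQ* at $\bar z$ is
$$\partial\mathcal G(\bar z)\cap(-\operatorname{bd}N_\Omega(\bar z))=\emptyset.$$
The lower level has a *uniformly weak sharp minimum* if there are $\alpha>0$ and neighborhoods $\mathcal N(x)$ of $\Psi(x)$ such that
$$\mathcal G(x,y)\ge\alpha\,d(y,\Psi(x))\quad\text{for all }x\in X,\ y\in K(x)\cap\mathcal N(x).\tag{3.5}$$

**Proposition 3.5.** *Let $\mathcal G$ be Lipschitz around $\bar z\in C$. Then DC holds at $\bar z$ in each of the following cases.*

(i) *$\Omega$ is convex and the WMFCQ holds at $\bar z$. In this case $\bar z$ is an isolated point of $C$.*

(ii) *For all $x\in X$, the function $f(x,\cdot)$ and the set $K(x)$ are convex and $\Psi(x)\ne\emptyset$, and (3.5) holds.*

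*Proof.* (i) We adapt the argument of [3]. Suppose that $z_k\to\bar z$ in $\Omega\setminus\{\bar z\}$ and $\operatorname{sl}_\Omega\mathcal G(z_k)\to0$. By Lemma 2.1(ii), along a subsequence there are $v_k\in N_\Omega(z_k)$ converging to some $v\in N_\Omega(\bar z)\cap(-\partial\mathcal G(\bar z))$. We may also assume that $(z_k-\bar z)/\|z_k-\bar z\|$ converges to a unit tangent vector $d$.

Convexity gives $\langle v_k,z_k-\bar z\rangle\ge0$, so $\langle v,d\rangle\ge0$. Then $v+\varepsilon d\notin N_\Omega(\bar z)$ for all $\varepsilon>0$. Hence $v\in\operatorname{bd}N_\Omega(\bar z)$, contradicting the WMFCQ. The slope is therefore bounded away from zero on $\Omega\setminus\{\bar z\}$ near $\bar z$. As it vanishes on $C$, both claims follow.

(ii) Let $(x,y)\in\Omega\setminus C$, and let $y'$ be the projection of $y$ onto $\Psi(x)$. By (3.5), $f(x,\cdot)$ initially grows at rate at least $\alpha$ along the segment from $y'$ to $y$. By convexity it does so along the whole segment. Hence $\operatorname{sl}_\Omega\mathcal G(x,y)\ge\alpha$. $\square$

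Case (ii) includes solvable linear lower level problems whose right-hand side depends on $x$ in a locally Lipschitz way, provided that $\varphi$ is finite near $\bar x$; see [5, Remark 4.3].

**Remark 3.6.** The slack variables do not make the multiplier rule vacuous. Let $F$ be $C^1$, and suppose that $0\in(\nabla F(\bar z),0)+\partial\langle\zeta,\Phi\rangle(\bar z,0)$. The map $\Phi$ depends on $(z,w_4)$ only through $u(z)+|w_4|$. The chain rule therefore gives $\rho\in\mathbb R$ with
$$-\nabla F(\bar z)\in\partial(\rho u)(\bar z),\qquad0\in\partial(\rho|\cdot|)(0).$$
The second inclusion forces $\rho\ge0$. For $u=u_\kappa$ we obtain $0\in\nabla F(\bar z)+r\,\partial\mathcal G(\bar z)+N_\Omega(\bar z)$ for some $r\ge0$. This is the inclusion from which the KKT conditions of [1] are derived.

## 4. THE NUMBER OF SLACK VARIABLES

Let $n=m=1$, $X=K(x)=\mathbb R$ and $f(x,y):=\max\{0,-y,y-x^2\}$. Then $\varphi\equiv0$ and
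$$C=\{(x,y)\mid0\le y\le x^2\}.\tag{4.1}$$
The lower level is convex, and the $C^1$ objective $f^2$ gives the same set $C$. For the objective $f$, DC holds with $c=1$. So Theorem 3.4 gives a semialgebraic system with four slack variables and three equations that satisfies the MMFCQ. We show that neither number can be reduced, however many inequalities are used.

**Theorem 4.1.** *Let $C$ be given by (4.1), and let $\Phi=(\Phi_1,\Phi_2):\mathbb R^2\times\mathbb R^k\to\mathbb R^r\times\mathbb R^s$ be Lipschitz around the origin. Suppose that, near the origin, the solution set of $\Phi_1\le0$, $\Phi_2=0$ is $C\times\{0\}$.*

(i) *Clarke's MFCQ fails at the origin.*

(ii) *If $\Phi_2$ is directionally differentiable and the MMFCQ holds at the origin, then $k\ge4$ and $s\ge3$.*

*Proof.* Clarke's MFCQ implies the MMFCQ, so we assume the latter in both parts. Write $h:=\Phi_2$.

*Step 1: removing the inequalities.* By (2.1), for small $t>0$ there is a feasible point $(x_t,y_t,0)$ of norm $O(t)$ at which all components of $\Phi_1$ are at most $-t$. Since $0\le y_t\le x_t^2=O(t^2)$, all these components are negative at $(x_t,0,0)$. Hence there are points $q=(x_0,0,0)$ with $x_0\ne0$, arbitrarily close to the origin, at which no inequality is active.

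Fix such a point, close enough to the origin for the assumed qualification to hold at $q$. On a small open ball $U$ around $q$, the map $h$ is metrically regular and its zero set is
$$Z:=\{(x,y,w)\in U\mid y\ge0,\ w=0\}.$$
We have $s\ge1$ because $Z\ne U$. We have $k\ge1$ because an open map cannot vanish on an open set.

The set $U\setminus Z$ is star-shaped with respect to $(x_0,-\varepsilon,0)$ for small $\varepsilon>0$. Consequently:

$(*)$ If $\gamma$ is a continuous map from a sphere into $U\setminus Z$, then $h\circ\gamma$ is homotopic to a constant in $\mathbb R^s\setminus\{0\}$.

*Step 2: proof of (i).* Suppose that Clarke's MFCQ holds. For $\zeta\in\mathbb S^{s-1}$, let $v(\zeta)$ be the element of least norm in the compact convex set $\partial^ch(q)^\top\zeta$. The map $v$ is continuous and has no zeros, and
$$\langle\zeta,Mv(\zeta)\rangle\ge\|v(\zeta)\|^2\quad\text{for all }M\in\partial^ch(q).$$
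The mean value theorem and the upper semicontinuity of $\partial^ch$ give a small $t>0$ such that $\gamma(\zeta):=q+tv(\zeta)$ lies in $U$ and $\langle\zeta,h(\gamma(\zeta))\rangle>0$ for all $\zeta$. Thus $h\circ\gamma$ is homotopic in $\mathbb R^s\setminus\{0\}$ to the inclusion of $\mathbb S^{s-1}$. This contradicts $(*)$.

*Step 3: a derivative that depends only on $w$.* From now on, $h$ is directionally differentiable. Let $V\subset\mathbb R^2$ be an open disc with $\operatorname{cl}V\times\{0\}\subset Z$. For $z\in V$ and small $t>0$, let $\phi_t(z)$ be the function $\omega\mapsto t^{-1}h(z,t\omega)$ on the unit ball of $\mathbb R^k$. These functions have a common Lipschitz constant. Hence, for each $z$, they converge in the supremum norm as $t\downarrow0$.

For each $i\in\mathbb N$, the relatively closed sets
$$V_{ij}:=\{z\in V\mid\|\phi_t(z)-\phi_{t'}(z)\|_\infty\le1/i\ \text{ for all }0<t,t'\le1/j\},\qquad j\text{ large},$$
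cover $V$. By Baire's theorem there is $z^*\in\bigcap_i\bigcup_j\operatorname{int}V_{ij}$. Put $\hat h(\omega):=h'((z^*,0);(0,\omega))$.

Suppose that $z^*\in\operatorname{int}V_{ij}$ and that $d$ ranges over a bounded subset of $\mathbb R^2$. For small $t$, the function $\phi_t(z^*+td)$ is within $1/i$ of $\phi_{1/j}(z^*+td)$. The latter converges to $\phi_{1/j}(z^*)$, which is within $1/i$ of $\hat h$. Since $i$ is arbitrary, we obtain, after rescaling,
$$t^{-1}h(z^*+td,t\omega)\to\hat h(\omega)\quad\text{locally uniformly in }(d,\omega).$$
Passing to the limit in (2.1), and using that $w=0$ on $Z$, we get
$$d(\omega,\hat h^{-1}(b))\le\mu\|\hat h(\omega)-b\|,\qquad\|\omega\|\le\mu\|\hat h(\omega)\|\tag{4.2}$$
for all $\omega\in\mathbb R^k$ and $b\in\mathbb R^s$.

*Step 4: proof of (ii).* By (4.2) and positive homogeneity,
$$\theta:=\hat h/\|\hat h\|:\ \mathbb S^{k-1}\to\mathbb S^{s-1}$$
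is a Lipschitz surjection. In particular $k\ge s$.

The map $\theta$ is open at a uniform linear rate. Indeed, for $e$ near $\theta(\omega)$, apply (4.2) with $b=\|\hat h(\omega)\|e$ and normalize the solution. Moreover, $\theta$ is homotopic to a constant. This follows from $(*)$ with $\gamma(\omega)=(z^*,t\omega)$ and small $t$.

If $s=1$, then $\theta$ is constant, which contradicts surjectivity. If $s=2$, then $\theta=e^{i\beta}$ for a continuous real function $\beta$, and $\theta$ is not open at a maximizer of $\beta$. Hence $s\ge3$. It remains to exclude $k=s=3$.

Let $k=s=3$, and suppose that a fiber of $\theta$ contains a continuum with more than one point. Take smooth charts centered at a point of this continuum and at its image. By the Arzelà-Ascoli theorem, the maps $t^{-1}\theta(t\,\cdot)$ converge along a sequence $t\downarrow0$. The limit is a Lipschitz map $\mathbb R^2\to\mathbb R^2$ that is globally metrically regular, that is, a Lipschitz quotient map. It has a zero on every circle around the origin. But by [14], every Lipschitz quotient map of the plane is a homeomorphism followed by a complex polynomial, and so has finite fibers. This is a contradiction.

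Thus $\theta:\mathbb S^2\to\mathbb S^2$ is continuous and open, with totally disconnected fibers. By Stoïlow's theorem [20], it is a homeomorphism followed by a nonconstant rational function. Its degree is then nonzero, although it is homotopic to a constant. This contradiction gives $k\ge4$. $\square$

**Remark 4.2.** Part (ii) also covers slack variables that take the value $\sigma(z)$ on the feasible set, where $\sigma$ is Lipschitz and directionally differentiable near the origin. The substitution $w\mapsto w+\sigma(z)$ preserves metric regularity and directional differentiability.

Some restriction of this kind is necessary. The smooth system $y=x^2w$, $0\le w\le1$ satisfies the MFCQ, and its solution set projects onto (4.1), but not injectively. We make no claim on $k$ for maps that are not directionally differentiable.

## 5. THE MMFCQ AND PARTIAL CALMNESS FOR GENERIC DATA

We now ask how much stronger the restored MMFCQ is than the optimality conditions it is meant to deliver. The *KKT conditions* of [1, Theorem 3.5] at $\bar z\in C$ can be written as
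$$r_0\nabla F(\bar z)+\sum_{j=1}^{\ell}r_j\Big[\nabla f(\bar z)-\big(\nabla_x\mathcal L(\bar x,y_j,\lambda^j),0\big)\Big]+\nabla g(\bar z)^\top\nu+\big(\nabla G(\bar x)^\top\nu',0\big)=0.\tag{5.1}$$
Here $r_0=1$, $0\le\ell\le n+1$, $r_j\ge0$, $y_j\in\Psi(\bar x)$ and $\lambda^j\in\Lambda(\bar x,y_j)$. The vectors $\nu,\nu'$ are nonnegative and vanish at inactive indices.

Start from any $C^2$ data, and add a polynomial of degree at most $2n+3$ to each component of $F$, $f$, $g$ and $G$. For $G$ the polynomials depend only on $x$. "Almost every perturbation" refers to Lebesgue measure on the coefficients. We keep the notation $F,f,g,G$ for the perturbed data.

**Theorem 5.1.** *For almost every perturbation, the following statements are equivalent at each local solution $\bar z$ of (1.1) that satisfies (A).*

(a) *Problem (3.2) with $u=u_\kappa$ satisfies the MMFCQ at $(\bar z,0)$, where $\kappa$ exceeds a local Lipschitz constant of $\mathcal G$.*

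(b) *There is $\mu>0$ with $d(z,C)\le\mu\,\mathcal G(z)$ for all $z\in\Omega$ near $\bar z$.*

(c) *Problem (1.3) is partially calm at $\bar z$.*

(d) *The KKT conditions hold at $\bar z$.*

(e) $-\nabla_yf(\bar z)\notin\operatorname{bd}N_{K(\bar x)}(\bar y)$.

(f) *Every $\lambda\in\Lambda(\bar z)$ has at least $m$ positive components.*

Condition (e) is the one in [1, Theorem 4.5]. There it is imposed for all $x\in X$ and $y\in\Psi(x)$, and a uniform bound on the calmness constants is required in addition. Here it is tested at one point.

The proof uses two lemmas. Call $\bar z\in C$ *weakly stationary* if (5.1) holds with the following changes:

- $r_0\ge0$ is arbitrary, and the signs of $\nu$ and $\nu'$ are free;
- the points $\bar y,y_1,\dots,y_\ell$ are pairwise distinct;
- $(r_0,\dots,r_\ell,\nu,\nu')\ne0$.

Terms of (5.1) with the same $y_j$ can always be merged, because $\Lambda(\bar x,y_j)$ is convex and $\mathcal L$ is affine in $\lambda$.

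**Lemma 5.2.** *For almost every perturbation, every weakly stationary point satisfies (f), and all its multipliers have $r_0>0$. In particular, the gradients of the active constraints of $\Omega$ are linearly independent at every point of $C$.*

*Proof.* Let $\pi$ be the vector of coefficients. Consider a $C^1$ system $\Xi(\pi,\chi)=0$ with more equations than unknowns $\chi$, and suppose that $\nabla_\pi\Xi$ is surjective. Its solution set is a $C^1$ manifold of dimension less than $\dim\pi$. So the system has no solution $\chi$ for almost every $\pi$. We apply this observation to finitely many systems.

The values and gradients of a polynomial of degree at most $2n+3$ can be prescribed arbitrarily at $n+2$ distinct points $z_j$. To see this, multiply the products $\prod_{j'\ne j}\|z-z_{j'}\|^2$ by affine functions.

Fix $\ell$ and index sets $I',I,J_1,\dots,J_\ell$. The unknowns are $x$, distinct points $y_0,\dots,y_\ell$, numbers $r_1,\dots,r_\ell$, and vectors $\nu',\nu,\lambda^j$ supported on $I',I,J_j$, respectively. The equations are (5.1) at $\bar z=(x,y_0)$, together with
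$$\begin{gathered}G_{I'}(x)=0,\qquad g_I(x,y_0)=0,\\ g_{J_j}(x,y_j)=0,\quad f(x,y_j)=f(x,y_0),\quad\nabla_y\mathcal L(x,y_j,\lambda^j)=0\qquad(1\le j\le\ell).\end{gathered}\tag{5.2}$$
For fixed $r_0$, the numbers of unknowns and of equations both equal
$$n+m+|I'|+|I|+\sum_{j=1}^\ell(m+1+|J_j|).$$
Every weakly stationary point solves one of these systems. The residuals of (5.2) can be varied independently through the values of $G,g,f$ and the vectors $\nabla_yf(x,y_j)$ with $j\ge1$.

Suppose first that $r_0>0$ and that (f) fails. Scale the multipliers so that $r_0=1$. Add an unknown $\lambda^0$ supported on a set of fewer than $m$ indices, and the $m$ equations $\nabla_y\mathcal L(x,y_0,\lambda^0)=0$. The system is now overdetermined. The new equations can be varied through $\nabla_yf(x,y_0)$, which does not occur in (5.2). Equation (5.1) can then be varied through $\nabla F(x,y_0)$, which occurs nowhere else. So this case is excluded for almost every $\pi$.

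Suppose next that $r_0=0$. There are three cases, and in each a normalization removes one unknown.

- If some $\nu_i\ne0$, normalize $\nu_i=\pm1$ and vary (5.1) through $\nabla g_i(x,y_0)$, which does not occur in (5.2).
- If some $r_j>0$, normalize $\sum_jr_j=1$ and vary (5.1) through $\nabla f(x,y_0)$, which does not occur in (5.2).
- Otherwise some $\nu'_i\ne0$. Normalize $\nu'_i=\pm1$ and keep only the system $G_{I'}(x)=0$, $\nabla G(x)^\top\nu'=0$ in the unknowns $(x,\nu')$. Its equations can be varied through $G_{I'}(x)$ and $\nabla G_i(x)$.

All three cases are excluded for almost every $\pi$. The last assertion of the lemma is the case $r_0=0$, $\ell=0$. $\square$

Let $I$ be the set of indices with $g_i(\bar z)=0$. For $J\subset I$, put
$$\Gamma_J:=\Big\{\sum_{i\in J}\lambda_i\nabla_yg_i(\bar z)\ \Big|\ \lambda_i\ge0\Big\},\qquad\Omega_J:=\{z\in\Omega\mid g_J(z)=0\}.$$
We call $J$ *sharp* if $-\nabla_yf(\bar z)\in\operatorname{int}\Gamma_J$. The next lemma needs no genericity.

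**Lemma 5.3.** *Let $\bar z\in C$ satisfy (A), and let $J$ be sharp.*

(i) *If $\Psi(\bar x)=\{\bar y\}$, then $\mathcal G=0$ on $\Omega_J$ near $\bar z$.*

(ii) *Otherwise there is a function $\tilde\varphi$, Lipschitz around $\bar x$, such that $\mathcal G=\max\{0,f-\tilde\varphi\}$ on $\Omega_J$ near $\bar z$ and*
$$\partial^c\tilde\varphi(\bar x)\subset\operatorname{co}\{\nabla_x\mathcal L(\bar x,y,\lambda)\mid y\in\Psi(\bar x)\setminus\{\bar y\},\ \lambda\in\Lambda(\bar x,y)\}.\tag{5.3}$$

*Proof.* Since $J$ is sharp, no $d\ne0$ satisfies both $\langle\nabla_yf(\bar z),d\rangle\le0$ and $\langle\nabla_yg_i(\bar z),d\rangle\le0$ for all $i\in J$. By compactness and continuity of the gradients, there are $\beta,\delta>0$ with
$$\max\Big\{f(x,y')-f(x,y),\ \max_{i\in J}\big(g_i(x,y')-g_i(x,y)\big)\Big\}\ge\beta\|y'-y\|$$
whenever $\|x-\bar x\|\le\delta$ and $y,y'$ lie in the closed ball $B$ of radius $\delta$ around $\bar y$.

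If in addition $(x,y)\in\Omega_J$ and $y'\in K(x)$, the differences of the $g_i$ are nonpositive. Hence $y$ is the unique minimizer of $f(x,\cdot)$ on $K(x)\cap B$. In particular, $\Psi(\bar x)\cap B=\{\bar y\}$. Define
$$\tilde\varphi(x):=\inf\{f(x,y')\mid y'\in K(x),\ \|y'-\bar y\|^2\ge\delta^2\}.$$
For $(x,y)\in\Omega_J$ near $\bar z$ we then have $\varphi(x)=\min\{f(x,y),\tilde\varphi(x)\}$. This is the identity $\mathcal G=\max\{0,f-\tilde\varphi\}$.

In case (i), the boundedness in (A) gives $\liminf_{x\to\bar x}\tilde\varphi(x)>\varphi(\bar x)$, and the claim follows. In case (ii), the problem defining $\tilde\varphi(\bar x)$ has the solution set $\Psi(\bar x)\setminus\{\bar y\}$, on which the added constraint is inactive. This problem therefore satisfies (A). Theorem 2.2 and $\partial^c\tilde\varphi=\operatorname{co}\partial\tilde\varphi$ complete the proof. $\square$

*Proof of Theorem 5.1.* Fix a perturbation as in Lemma 5.2. By Theorem 2.2, $\mathcal G$ is Lipschitz around $\bar z$. By Theorem 3.4, (a) is equivalent to DC.

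(a) ⇒ (b). Apply Lemma 2.1(iii) to $\mathcal G$ on $\Omega$, with $t=0$.

(b) ⇒ (c). Since $F$ is locally Lipschitz, $\bar z$ minimizes $F+\alpha\,d(\cdot,C)$ locally for large $\alpha$. By (b), it minimizes $F+\alpha\mu\,\mathcal G$ locally on $\Omega$.

(c) ⇒ (d). As in [1, Theorem 4.9], we have $0\in\nabla F(\bar z)+\alpha\,\partial^c\mathcal G(\bar z)+N_\Omega(\bar z)$. By Lemma 5.2, $N_\Omega(\bar z)$ is generated by the active gradients. Theorem 2.2 and Carathéodory's theorem give (5.1).

(d) ⇒ (f). If $y_j=\bar y$, the corresponding bracket in (5.1) equals $-\nabla g(\bar z)^\top\lambda^j$. Such terms can be absorbed into $\nu$ once its sign is free. Thus $\bar z$ is weakly stationary, and Lemma 5.2 gives (f).

(f) ⇒ (e). We first note that (f) implies
$$J\subset I,\quad-\nabla_yf(\bar z)\in\Gamma_J\quad\Longrightarrow\quad J\text{ is sharp}.\tag{5.4}$$
Indeed, $-\nabla_yf(\bar z)$ is a combination, with positive coefficients, of linearly independent generators of $\Gamma_J$. By (f) there are $m$ of them, so the vector is interior to $\Gamma_J$. By (A), we have $-\nabla_yf(\bar z)\in N_{K(\bar x)}(\bar y)=\Gamma_I$. Hence (e) says exactly that $I$ is sharp, and it follows from (5.4).

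(e) ⇒ (f). Apply Lemma 5.3 with $J=I$. In case (i), $\bar z$ minimizes $F$ locally on $\Omega_I$. In case (ii), it minimizes $F$ locally on $\{z\in\Omega_I\mid f(z)-\tilde\varphi(x)\le0\}$. Clarke's Fritz John rule [18, Theorem 6.1.1], combined in case (ii) with (5.3) and Carathéodory's theorem, shows that $\bar z$ is weakly stationary. Lemma 5.2 gives (f).

(f) ⇒ (a). Suppose that DC fails. Then there are points $z_k=(x_k,y_k)\in\Omega\setminus C$ with $z_k\to\bar z$ and $\operatorname{sl}_\Omega\mathcal G(z_k)\to0$. We may assume that $g$ has the same active set $J\subset I$ at all $z_k$.

The slope of $f(x_k,\cdot)$ relative to $K(x_k)$ at $y_k$ also tends to zero. The lower level MFCQ holds at $z_k$ for large $k$. So Lemma 2.1(ii) gives vectors $\lambda_k\ge0$, supported on $J$, with $\nabla_y\mathcal L(z_k,\lambda_k)\to0$. They are bounded, by the MFCQ at $\bar z$. Hence $-\nabla_yf(\bar z)\in\Gamma_J$, and $J$ is sharp by (5.4).

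Since $z_k\in\Omega_J$ and $\mathcal G(z_k)>0$, case (ii) of Lemma 5.3 applies. Moreover, $\mathcal G=f-\tilde\varphi$ on $\Omega_J$ near $z_k$ for large $k$. Therefore $\operatorname{sl}_{\Omega_J}(f-\tilde\varphi)(z_k)\to0$, and Lemma 2.1(ii) gives
$$0\in\nabla f(\bar z)-\partial^c\tilde\varphi(\bar x)\times\{0\}+N_{\Omega_J}(\bar z).$$
The active gradients are linearly independent, so $N_{\Omega_J}(\bar z)$ lies in their span. By (5.3), $\bar z$ is weakly stationary with $r_0=0$ and $\sum_{j\ge1}r_j=1$. This contradicts Lemma 5.2. $\square$

In particular, for almost every perturbation, both partial calmness and the KKT conditions fail at each local solution that satisfies (A) and has fewer than $m$ active lower level constraints.

The perturbation in Theorem 5.1 cannot be omitted.

**Example 5.4.** Let $X=[-\frac12,\frac12]$, $K(x)=[0,1]$, $F(x,y)=-x-y$ and $f(x,y)=y(1-y)+x^3y$. Then $\Psi(x)=\{1\}$ for $x<0$, $\Psi(0)=\{0,1\}$, and $\Psi(x)=\{0\}$ for $x>0$. The global solution is $(0,1)$, and (A), (e) and (f) hold there. However, for every $\alpha>0$ and small $x>0$,
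$$F(x,1)+\alpha\,\mathcal G(x,1)=-1-x+\alpha x^3<F(0,1).$$
So the problem is not partially calm at $(0,1)$.

Condition (3.5) holds here with constant $\frac38$ if $\mathcal N(x)$ is the $\frac14$-neighborhood of $\Psi(x)$. Thus convexity cannot be dropped from Proposition 3.5(ii). The example also shows that [1, Theorem 4.4], which deduces partial calmness from (3.5), needs an additional hypothesis such as convexity of the lower level.

## 6. CONCLUSION

The failure of the MMFCQ for (1.3) comes from the way the constraints are written. When the feasible set is closed, four vanishing slack variables and three equations remove it. Among Lipschitz, directionally differentiable systems, these numbers are optimal in the worst case. Clarke's MFCQ cannot in general be recovered by vanishing slack variables. The two versions of the MFCQ, which both fail for (1.3), thus behave differently under reformulation.

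If the equations are built from a Lipschitz optimal value function, the MMFCQ amounts to the descent condition. For generic $C^2$ data with inequality constraints, and under (A), it holds at a local solution exactly when the KKT conditions do. Whether this happens is decided by the position of $-\nabla_yf$ in a single normal cone.
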